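\documentclass{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathrm{Pr}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf 1}

\title{A Short Proof of the Price of Fairness Bound\\ in Limited Resources Settings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scarce resources are often handed out by thresholding a risk predictor, with a fairness criterion deciding how the capacity is split between groups. Bachmat and Livni Navon showed that for two equal-sized groups, proportional fairness keeps at least half of the optimal true positive count, up to the calibration error. We give a self-contained proof of their theorem in a few lines. It compares the fair allocation with a mixture of itself and a competitor, and needs no derivatives, quantile integrals or case analysis. The guarantee is obtained in each group separately.

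The same mixture proves their later extension to many groups and a regularized objective, and gives its tight constant. We also give a short proof that max-min fairness is stricter than demographic parity under tail dominance, and correct the gap version of that result.
\end{abstract}

\section{Introduction}
A clinic with few specialist appointments, or a school with few places in a program, can use a predictor to rank its candidates and serve those at the top. If the predictor is more informative on one group, that group may receive nearly everything. A fairness criterion moves some capacity to the other groups, and the decision maker wants to know how many successful allocations this costs.

Bachmat and Livni Navon \cite{BL26a} study this question by treating each group as an agent whose utility is its true positive count. Their main theorem \cite[Theorem 5.5]{BL26a} bounds the cost of proportional fairness by a factor of two, for two equal-sized groups. Their proof expresses each utility as an integral of a quantile function and differentiates it with respect to the capacity, treating atoms separately. It then turns the stationarity condition into an estimate on the thresholds, and finally handles optima on the boundary. A revised version \cite[Theorem 5.1]{BL26b} treats many groups and a regularized objective under tail dominance, using the KKT conditions.

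In this work we show that the fair allocation does not have to be characterized. It is enough that it cannot be improved by mixing in a small amount of another allocation.

\subsection{Our contributions}
\paragraph{A short proof for proportional fairness}
In Section \ref{sec:prop} we recover the main theorem of \cite{BL26a}, with the same factor and the same additive error, for every capacity and every distribution of the predictor. The mixture gives one inequality between two products, from which the factor $1/2$ is read off. Calibration is then applied once, to a signed function. The entire argument, including the facts about thresholds that it uses, is Appendix \ref{app:main}. The remaining appendices are not needed for it.

\paragraph{Many groups and regularization}
In Section \ref{sec:reg} we prove the theorem of \cite{BL26b} from the same mixture. Its factor is $1+\frac{1-\mu}{\mu\lambda}$, where $\mu$ is the size of the dominant group and $\lambda$ is the regularization parameter. We halve the additive error that accompanies this factor, and show that for a perfectly calibrated predictor the tight factor is $1+\frac{1-\mu}{\lambda-1+\mu}$.

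\paragraph{Max-min fairness}
In Section \ref{sec:maxmin} we prove \cite[Theorem 5.1]{BL26a} by a single comparison with demographic parity. Its gap version \cite[Theorem 5.3]{BL26a} is false as stated. We give a counterexample, and prove the statement with the threshold of the other group in the denominator.

\subsection{Related works}
The model and the statements that we reprove come from \cite{BL26a,BL26b}. Goethals et al.\ \cite{GDMR24} also study the cost of fairness at a fixed capacity. Both they and \cite{BL26a} show that helping the worst-off group equalizes the groups, and we reuse that argument in the proof of Theorem \ref{thm:gap}.

The reason for the factor $1/2$ is classical. Proportional fairness for two equal groups is the Nash bargaining solution \cite{Nas50}, which on a convex set gives each player at least half of her best utility. This property is known as midpoint domination, see \cite{Sob81,dC07}. Kelly \cite{Kel97} defines proportional fairness by the first-order inequality of the logarithmic objective, and our inequality \eqref{eq:first-order} is its regularized form. The closest result to ours is by Nicosia, Pacifici and Pferschy \cite[Theorem 3]{NPP17}, who take Kelly's inequality as the definition and deduce a $1/k$ guarantee for $k$ agents. For other bounds on convex utility sets see \cite{BFT11,CDG23}. We claim no novelty for these principles. Our observation is that the theorem of \cite{BL26a} reduces to midpoint domination, which can be checked directly without deriving Kelly's inequality, and that the reduction can be made without losing anything in the calibration term.

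The optimality of thresholds in Claim \ref{claim:threshold} is the Neyman--Pearson argument \cite{NP33}. In algorithmic fairness, Liu et al.\ \cite{LDR+18} use the optimality of thresholds to describe policies by their selection rates.

\subsection{Open questions and discussion}
Theorem \ref{thm:reg} gives two upper bounds on the optimal count. One has additive error $2\alpha$ for all group sizes. The other has the tight factor, but its additive error is $\alpha$ times this factor. We do not know whether the tight factor can be combined with an error of $O(\alpha)$ uniformly in $\mu$ and $\lambda$.

\section{Preliminaries and notations}\label{sec:prelim}
Let $\cD$ be a distribution over pairs $(x,y)\in\cX\times\{0,1\}$. The groups $S_1,\ldots,S_m$ partition $\cX$ and have sizes $w_i=\Pr[x\in S_i]>0$, and $g(x)$ is the index of the group of $x$. We write $\E_i$ and $\Pr_i$ for conditioning on $x\in S_i$. We fix a predictor $p:\cX\to[0,1]$ and usually omit the argument $x$.

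An \emph{allocation} is a post-processing $h(x)=\tau(p(x),g(x))$, for a measurable $\tau:[0,1]\times[m]\to[0,1]$. Its capacity is $\E[h]$, its capacity on $S_i$ is $c_i(h)=\E_i[h]$, and its true positive count is $\E[hy]$. As in \cite{BL26a}, fairness is enforced on the \emph{simulated distribution}, in which $y\sim\mathrm{Ber}(p(x))$. The group utilities and the total utility there are
\[
u_i(h)=\E_i[hp],\qquad U(h)=\sum_i w_iu_i(h).
\]

\begin{definition}[Group calibration]
The predictor $p$ is $\alpha$-calibrated if $\E_i\bigl|\E_i[y\mid p]-p\bigr|\le\alpha$ for every $i$.
\end{definition}
By conditioning on $p$, every function $\varphi$ of $(p(x),g(x))$ with $|\varphi|\le1$ then satisfies
\begin{equation}\label{eq:cal}
\bigl|\E_i[\varphi y]-\E_i[\varphi p]\bigr|\le\alpha .
\end{equation}

\begin{definition}
A \emph{threshold allocation} equals $\one(p>t_i)+\gamma_i\one(p=t_i)$ on each $S_i$, for some $t_i,\gamma_i\in[0,1]$.
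\end{definition}

\begin{claim}\label{claim:threshold}
Every capacity $s\in[0,1]$ on $S_i$ is attained by a threshold allocation whose threshold is the largest $t\in[0,1]$ with $\Pr_i[p\ge t]\ge s$. If $f$ is any threshold allocation, with threshold $t_i$ on $S_i$, then every allocation $h$ satisfies
\begin{equation}\label{eq:np}
u_i(h)-u_i(f)\le t_i\bigl(c_i(h)-c_i(f)\bigr).
\end{equation}
In particular, any allocation can be replaced by a threshold allocation of the same capacity without lowering any $u_i$.
\end{claim}
See Appendix \ref{app:main} for the proof.

\subsection{Fairness definitions}
\begin{definition}\label{def:fair}
Let $f$ be a threshold allocation of capacity $c$, and let all maxima be over such allocations. We say that $f$ is
\begin{itemize}
\item \emph{max-min fair} if it maximizes $\min_i u_i$;
\item \emph{proportionally fair} if it maximizes $\sum_i w_i\log u_i$;
\item \emph{$\lambda$-proportionally fair}, for $\lambda\ge1$, if it maximizes $\sum_i w_i\log u_i+(\lambda-1)\log U$.
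\end{itemize}
\end{definition}
The last objective is that of \cite[Definition 4.8]{BL26b}, with the divergence $\sum_iw_i\log(U/u_i)$ written out. A threshold allocation that is optimal among all allocations of capacity $c$ also satisfies Definition \ref{def:fair}, so our results cover both choices of the comparison class.

The logarithmic objectives are understood to be finite at $f$, so all $u_i(f)>0$. This only excludes the cases where $c=0$ or $p$ vanishes almost surely on a group, in which every allocation has value $-\infty$.

\section{The price of fairness}

\subsection{Proportional fairness}\label{sec:prop}
We start with the main theorem. Taking $h$ to maximize the true positive count, on either the real or the simulated distribution, gives \cite[Theorem 5.5]{BL26a}.

\begin{theorem}\label{thm:main}
Let $\cX$ be divided into two equal-sized groups, let $p$ be $\alpha$-calibrated, and let $f$ be proportionally fair with capacity $c$. Then every allocation $h$ of capacity $c$ satisfies
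\[
\E[fy]\ge\frac12\E[hy]-\alpha .
\]
The same inequality holds conditionally on each of the groups.
\end{theorem}
The proof is in Appendix \ref{app:main}. The idea is that mixing a little of $h$ into $f$ dilutes the utilities of both groups at the same rate. If $h$ offered one group more than twice its current utility, the gain of that group alone would outweigh the two dilutions.

\subsection{Proportional fairness with regularization}\label{sec:reg}
The remaining results concern an information gap between the groups. Write $G_i(r)=\Pr_i[p>r]$.

\begin{definition}[Tail dominance \cite{BL26a}]
Group $S_1$ has $t_0$-tail dominance over $S_i$ if $G_1(r)\ge G_i(r)$ for all $r\ge t_0$.
\end{definition}

\begin{claim}\label{claim:layer}
Every threshold allocation $f$ satisfies
\begin{equation}\label{eq:layer}
u_i(f)=\int_0^1\min\{c_i(f),G_i(r)\}\,dr .
\end{equation}
If $S_1$ has $t_0$-tail dominance over $S_i$ and $c_i(f)\le c_1(f)\le\Pr_1[p\ge t_0]$, then $u_i(f)\le u_1(f)$.
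\end{claim}

\begin{theorem}\label{thm:reg}
Let $p$ be $\alpha$-calibrated on $S_1,\ldots,S_m$, and let $f$ be $\lambda$-proportionally fair with capacity $c$. Assume that $S_1$ has $t_0$-tail dominance over every other group, that $\Pr[p\ge t_0,\,x\in S_1]\ge c$, and that $w_1\ge\mu>0$. Then every allocation $h$ of capacity $c$ satisfies
\begin{align}
\E[hy]&\le\Bigl(1+\frac{1-\mu}{\mu\lambda}\Bigr)\E[fy]+2\alpha,\label{eq:reg-a}\\
\E[fy]&\ge\rho\,\E[hy]-\alpha,\qquad\text{where }\rho=\frac{\lambda-1+\mu}{\lambda}.\label{eq:reg-b}
\end{align}
\end{theorem}
Inequality \eqref{eq:reg-a} is \cite[Theorem 5.1]{BL26b}, with $2\alpha$ in place of $4\alpha$ and without its non-degeneracy assumption. Appendix \ref{app:reg} proves the claim and the theorem, and shows by an example that $\rho$ cannot be increased.

\subsection{Max-min fairness}\label{sec:maxmin}
Under tail dominance, max-min fairness gives the dominated group at least its share of the capacity.

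\begin{theorem}\label{thm:maxmin}
Let $\cX$ be divided into $S_1,S_2$, where $S_1$ has $t_0$-tail dominance over $S_2$ and $\Pr[p\ge t_0,\,x\in S_i]\ge c$ for $i=1,2$. If $t_0=0$, assume also that $\Pr[p>0,\,x\in S_2]>c$. Then every max-min fair $f$ with capacity $c$ satisfies
\[
c_1(f)\le c\le c_2(f).
\]
\end{theorem}
This gives \cite[Theorem 5.1]{BL26a}. That theorem assumes $2c$ non-degeneracy, and its proof applies the assumption to the simulated distribution. There it implies $\Pr[p>0,\,x\in S_2]>2c$, since removing this set leaves $S_2$ with no positives.

We next state the corrected gap version.

\begin{theorem}\label{thm:gap}
In the setting of Theorem \ref{thm:maxmin}, let $\eta,\beta>0$ and $t_M\in[0,1]$ be such that $c\ge6\eta$, $\Pr[p\ge t_M]\le\eta$, and $G_1-G_2\ge\eta$ on $[t_0,t_M]$. Assume that $\Pr_i[r\le p\le r+\beta]\le\eta$ for all $r\ge t_0$ and $i=1,2$. Then the threshold $t_1$ of $f$ on $S_1$ is positive, and
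\[
c_1(f)\le c_2(f)-\frac{\eta\beta}{t_1}.
\]
\end{theorem}
Both theorems are proved in Appendix \ref{app:maxmin}. The denominator is $t_2$ in \cite[Theorem 5.3]{BL26a} and $\min\{t_1,t_2\}$ in \cite[Theorem 5.3]{BL26b}. Example \ref{ex:gap} shows that neither is possible in general.

\appendix

\section{Proofs of Sections \ref{sec:prelim} and \ref{sec:prop}}\label{app:main}

\begin{proof}[Proof of Claim \ref{claim:threshold}]
The largest $t$ exists because $\Pr_i[p\ge t]$ is left-continuous in $t$ and equals $1$ at $0$. It satisfies $\Pr_i[p>t]\le s\le\Pr_i[p\ge t]$, so some $\gamma_i\in[0,1]$ gives capacity $s$. Inequality \eqref{eq:np} is the expectation of $(f-h)(p-t_i)\ge0$, which holds pointwise on $S_i$. For the last statement, choose $f$ with $c_i(f)=c_i(h)$ for all $i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $\varepsilon>0$, the allocation $(f+\varepsilon h)/(1+\varepsilon)$ has capacity $c$. By Claim \ref{claim:threshold}, $f$ maximizes the product $u_1u_2$ over all allocations of capacity $c$. Since $u_2(h)\ge0$, we get
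\[
\frac{u_1(f)+\varepsilon u_1(h)}{1+\varepsilon}\cdot\frac{u_2(f)}{1+\varepsilon}\le u_1(f)\,u_2(f).
\]
Cancelling $u_2(f)>0$ leaves $u_1(h)\le(2+\varepsilon)u_1(f)$. As $\varepsilon$ is arbitrary, $\E_1[(f-h/2)p]\ge0$. Now $|f-h/2|\le1$, so \eqref{eq:cal} gives
\[
\E_1[(f-h/2)y]\ge-\alpha .
\]
The same holds on $S_2$ by symmetry, and we average over the two groups.
\end{proof}

\section{Proofs of Section \ref{sec:reg}}\label{app:reg}

\begin{proof}[Proof of Claim \ref{claim:layer}]
We have $u_i(f)=\int_0^1\E_i[f\one(p>r)]\,dr$. On $S_i$, the product $f\one(p>r)$ is at most each of its factors. It equals $f$ when $r<t_i$ and $\one(p>r)$ when $r\ge t_i$. This gives \eqref{eq:layer}.

For the second statement we compare the integrands. For $r<t_0$, the integrand of $S_1$ equals $c_1(f)\ge c_i(f)$. For $r\ge t_0$, both entries of the minimum are at least as large for $S_1$ as for $S_i$.
\end{proof}

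\begin{proof}[Proof of Theorem \ref{thm:reg}]
We first choose an optimal allocation that serves $S_1$ best. Let $t$ be the largest number in $[0,1]$ with $\Pr[p\ge t]\ge c$, so that $t\ge t_0$. Let $f^*$ have capacity $c$ and threshold $t$ in every group. If $t>t_0$, we take all $\gamma_i$ equal. If $t=t_0$, we take $\gamma_i=0$ for $i>1$, which is possible because $\Pr[p>t]\le c\le\Pr[p\ge t,\,x\in S_1]$. Dominance at $t$, and in the first case also just below $t$, gives
\[
c_i(f^*)\le c_1(f^*)\le c/w_1\le\Pr_1[p\ge t_0].
\]
Hence $u_i(f^*)\le u_1(f^*)$ for all $i$, by Claim \ref{claim:layer}. Averaging \eqref{eq:np} over the groups gives $U(h)\le U(f^*)$.

Set $r_i=u_i(f^*)/u_i(f)$, $\sigma=\sum_iw_ir_i$ and $R=U(f^*)/U(f)$. The objective is increasing in every $u_i$, so by Claim \ref{claim:threshold} the mixture $(f+\varepsilon f^*)/(1+\varepsilon)$ is no better than $f$:
\[
\sum_iw_i\log(1+\varepsilon r_i)+(\lambda-1)\log(1+\varepsilon R)\le\lambda\log(1+\varepsilon).
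\]
Dividing by $\varepsilon$ and letting $\varepsilon\to0$,
\begin{equation}\label{eq:first-order}
\sigma+(\lambda-1)R\le\lambda .
\end{equation}

To obtain both bounds at once, let $v_1,\ldots,v_m,\delta\ge0$ be any numbers with $u_i(f)\le v_i+\delta$, and let $V=\sum_iw_iv_i$. We bound $u_i(f^*)=r_iu_i(f)$ as follows.
\begin{itemize}
\item If $r_i\le r_1$, then $u_i(f^*)\le r_1v_i+r_i\delta$.
\item If $r_i>r_1$, then $u_i(f^*)\le u_1(f^*)$ forces $u_i(f)\le u_1(f)\le V/w_1+\delta$. So $u_i(f^*)\le r_iV/w_1+r_i\delta$.
\end{itemize}
Summing with weights $w_i$,
\[
U(f^*)\le r_1V+\frac{V}{w_1}\sum_{i>1}w_ir_i+\sigma\delta=\sigma\Bigl(\frac V{w_1}+\delta\Bigr)\le\sigma\Bigl(\frac V\mu+\delta\Bigr).
\]
We also have $0<U(f)\le V+\delta$. Substituting these lower bounds on $\sigma$ and $R$ in \eqref{eq:first-order} yields
\begin{equation}\label{eq:harmonic}
U(h)\le U(f^*)\le\lambda\Bigl(\frac1{V/\mu+\delta}+\frac{\lambda-1}{V+\delta}\Bigr)^{-1}.
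\end{equation}

For $v_i=u_i(f)$ and $\delta=0$, this reads $U(f)\ge\rho U(h)$. Applying \eqref{eq:cal} to $f-\rho h$ gives \eqref{eq:reg-b}.

By \eqref{eq:cal} we may also take $v_i=\E_i[fy]$ and $\delta=\alpha$, so that $V=\E[fy]$. The right side of \eqref{eq:harmonic} is a weighted harmonic mean, and is at most the corresponding arithmetic mean
\[
\frac1\lambda\Bigl(\frac V\mu+\alpha\Bigr)+\frac{\lambda-1}\lambda(V+\alpha)=\Bigl(1+\frac{1-\mu}{\mu\lambda}\Bigr)V+\alpha .
\]
Since $\E[hy]\le U(h)+\alpha$, we obtain \eqref{eq:reg-a}.
\end{proof}

The next example shows that $\rho$ is tight. For $\lambda=1$ and $\mu=1/2$ it also shows that the factor in Theorem \ref{thm:main} is tight.

\begin{example}
Take two groups of sizes $\mu$ and $1-\mu$, and $0<c<\frac12\min\{\mu,1-\mu\}$. Let $p=1$ on $S_1$ and $p=\theta\in(0,1)$ on $S_2$, with $y\sim\mathrm{Ber}(p)$. If $S_1$ receives a fraction $z$ of the capacity, then up to an additive constant the objective is
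\[
\mu\log z+(1-\mu)\log(1-z)+(\lambda-1)\log\bigl(z+\theta(1-z)\bigr).
\]
Its maximum is interior, and there
\[
\frac{1-\mu}{1-z}=\frac\mu z+\frac{(\lambda-1)(1-\theta)}{z+\theta(1-z)}\le\frac{\lambda-1+\mu}{z}.
\]
Thus $z\le\rho$ and $\E[fy]\le(\rho+\theta)c$, where $\theta$ can be arbitrarily small. Serving only $S_1$ achieves $c$.
\end{example}

\section{Proofs of Section \ref{sec:maxmin}}\label{app:maxmin}

\begin{proof}[Proof of Theorem \ref{thm:maxmin}]
Let $d$ be the threshold allocation from Claim \ref{claim:threshold} with capacity $c$ on each group. By the assumptions, its threshold $t$ on $S_2$ is positive. Claim \ref{claim:layer} gives $u_2(d)\le u_1(d)$, and therefore
\[
u_2(f)\ge\min_iu_i(f)\ge\min_iu_i(d)=u_2(d).
\]
By \eqref{eq:np}, $0\le u_2(f)-u_2(d)\le t\,(c_2(f)-c)$. So $c_2(f)\ge c$, and $c_1(f)\le c$ because the total capacity is $c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
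Write $c_i=c_i(f)$ and $\Delta=c_2-c_1$. By Theorem \ref{thm:maxmin}, $\Delta\ge0$ and $c_2\ge6\eta$. We need to show that $t_1\Delta\ge\eta\beta$.

We first show that $u_1(f)\le u_2(f)$. Otherwise $c_1>0$. Let $e$ be the threshold allocation from Claim \ref{claim:threshold} that spends the whole capacity on $S_2$. Its threshold on $S_2$ is positive, so $u_2(e)>u_2(f)$ by \eqref{eq:np}. Mixing a little of $e$ into $f$ then raises $\min_iu_i$, which by Claim \ref{claim:threshold} contradicts max-min fairness.

In both groups, $G_i(t_0+\beta)\ge\Pr_i[p\ge t_0]-\eta\ge5\eta$. If $c_1<3\eta$, this forces $t_1>\beta$. In this case also $\Delta>3\eta$, and we are done.

Assume then that $c_1\ge3\eta$, and let
\[
D(r)=\min\{c_1,G_1(r)\}-\min\{c_2,G_2(r)\}.
\]
For $r<t_1$ the first minimum is $c_1$, so $D(r)\ge-\Delta$. We have $t_1\ge t_0$, since $c_1\le c<c/w_1\le\Pr_1[p\ge t_0]$. Thus for $r\ge t_1$ we get $D(r)\ge G_1(r)-G_2(r)\ge0$.

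Finally, $\Pr[p>t_0+\beta]\ge5\eta$ implies $t_M>t_0+\beta$, and dominance implies $G_2(t_M)\le\Pr[p>t_M]\le\eta$. On $[t_M-\beta,t_M]$ we therefore have $G_2\le2\eta\le c_1-\eta$ and $G_2\le G_1-\eta$, so $D\ge\eta$ there. By \eqref{eq:layer},
\[
0\ge u_1(f)-u_2(f)=\int_0^1D(r)\,dr\ge\eta\beta-t_1\Delta .\qedhere
\]
\end{proof}

\begin{example}\label{ex:gap}
Take two equal-sized groups and $y\sim\mathrm{Ber}(p)$. On $S_1$, let $p$ be uniform on $[0,1]$. On $S_2$, let $p$ have density $1$ on $[0.01,0.03]\cup[0.989,0.999]$, with the remaining mass at $0.005$. Set
\[
t_0=0.01,\qquad t_M=0.999,\qquad\eta=0.001,\qquad\beta=0.0009.
\]

Let $f$ have threshold $t_2=0.03$ on $S_2$, so that $c_2=0.01$ and $u_2(f)=0.00994$. On $S_1$, let its threshold be $t_1=1-c_1$, where $u_1(f)=c_1-c_1^2/2=0.00994$. This gives $0.00998<c_1<0.01$. Any allocation of capacity $c=(c_1+c_2)/2$ gives one of the groups no more capacity than $f$ does, and by \eqref{eq:np} no more utility. As the two utilities of $f$ are equal, $f$ is max-min fair.

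We have $G_1-G_2\ge\eta$ on $[t_0,t_M]$ and $G_2=0$ above $t_M$. Every interval $[r,r+\beta]$ with $r\ge t_0$ has mass at most $\beta<\eta$ in each group, and $\Pr[p\ge t_M]=\eta/2$. Also $6\eta\le c\le0.015\le\Pr[p\ge t_0,\,x\in S_i]$. The distribution is $2c$ non-degenerate, because $p>0$ almost surely and $2c<1/2$. So the hypotheses of Theorem 5.3 of \cite{BL26a,BL26b} hold, and yet
\[
c_2-c_1<2\cdot10^{-5}<3\cdot10^{-5}=\frac{\eta\beta}{t_2}=\frac{\eta\beta}{\min\{t_1,t_2\}}.
\]
The failure does not rely on the freedom to place $t_2$ anywhere in $[0.03,0.989]$. A slightly larger capacity forces $t_2$ just below $0.03$, and the strict inequality persists by continuity.
\end{example}

\end{document}
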